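# Convergence Time of Interpersonal Appraisals to Structural Balance in Non-All-to-All Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Chen, Friedkin and Dörfler proved that their symmetry-influence-homophily (SIH) dynamics almost surely reach triad-wise structural balance, but gave no rate. We bound the convergence time $T$ for uniformly random updates and fixed positive mechanism probabilities. Let the network have $n$ nodes and $m$ edges, and let $m_*$ be the size of its largest set of edges connected through triads. On every network and from every initial condition, $\mathbb E T\le m^2e^{O(m_*)}$. The exponent has the right order whenever each edge of that set lies in at least $C\log^2n$ triads and in at most a constant multiple of the average number. No expansion is assumed. On such networks, reversing one suitably chosen appraisal in a balanced state already gives $\mathbb E T=e^{\Theta(m_*)}$. On Erdős–Rényi networks with edge probability $p$ and independent random signs, the convergence time changes from polynomial to $e^{\Theta(n^2p)}$ when $p$ is of order $n^{-1/2}$.

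## 1 Introduction

**Motivation and problem description.** In the theory of Heider [1] and of Cartwright and Harary [2], a triad with an odd number of hostile relations creates tension that its members try to remove. Mei et al. [3] showed that local adjustments can remove all such tension on an arbitrary network. In their SIH dynamics, one individual at a time revises one appraisal, either by reciprocating or by consulting a common neighbor. Their main convergence theorem [3, Theorem 4.5] states that a triad-wise balanced state is almost surely reached in finite time.

Whether these mechanisms can explain balance in a large group depends on how long that time is. This paper studies how it depends on the network.

**Literature review.** The closest work is [3]. Its proof exhibits a sequence of $O(m)$ updates that leads to balance. No rate is stated there, but multiplying the probabilities of these updates gives $\mathbb E T\le e^{O(m\log n)}$.

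More is known for undirected triad dynamics. Antal et al. [4] predicted, from heuristics and simulations, a time exponential in $n^2$ on complete graphs in part of the parameter range. Radicchi et al. [5] related diluted networks to XOR-SAT and studied the freezing time by methods of statistical physics. Istrate [6] noted that the dynamics split over triad-connected components, and proved polynomial bounds for certain graphs with at most two triads per edge. Istrate et al. [7] gave drift conditions for polynomial and exponential running times of WalkSAT on XOR-SAT. Chatterjee et al. [8] designed dynamics on complete graphs that converge quickly from certain initial states. A recent survey is [9]. We know of no earlier rigorous lower bound for the SIH dynamics.

Several of our tools are standard. The upper bound follows [3] in turning negative links positive, and estimates the chance of a direct run to a solution, as Schöning [10] does for satisfiability. The lower bound uses exponential drift estimates in the manner of Hajek [11], the dissipation of convex functionals under Markov averaging, and the relation between frustration and signed Laplacians (see, e.g., [12]). For random graphs we pass from neighborhoods to the whole graph, in the spirit of Garland [13].

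**Contributions.** All results assume uniformly random updates, and the constants depend on the mechanism probabilities.

Firstly, we strengthen [3, Theorem 4.5] to $\mathbb E T\le m^2e^{O(m_*)}$ for all networks and all initial conditions.

Secondly, we prove an exponential lower bound for networks with a triad component in which every edge lies in many triads. It matches the upper bound, up to a constant in the exponent, when the triad counts of the edges in the largest component are at least $C\log^2n$ and at most a constant multiple of their average.

Thirdly, for the signed Erdős–Rényi model simulated in [3], we locate the transition from polynomial to exponential time up to a constant factor in the edge probability.

**Organization.** Section 2 fixes the model. Section 3 treats general networks, Section 4 treats random networks, and Section 5 concludes. The Appendix contains the proofs.

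## 2 Notations and Definitions

An *appraisal matrix* is a matrix $X\in\{-1,0,1\}^{n\times n}$ with zero diagonal. Its *underlying graph* has the edge $\{i,j\}$ whenever $X_{ij}\ne0$ or $X_{ji}\neq0$. This edge carries the two *links* $(i,j)$ and $(j,i)$. The matrix is *bilateral* if it is non-zero on every link. A *triad* is a triangle of the underlying graph, regarded as a set of three edges. Logarithms are natural.

**Definition 2.1 (Triad-wise structural balance [3]).** An appraisal matrix is *triad-wise balanced*, or simply *balanced*, if it is symmetric and the product of the signs around each triad is $+1$.

**Definition 2.2 (SIH dynamics [3]).** Fix $p_1,p_2,p_3>0$ with sum one. At each step, choose a link $(i,j)$ of the current underlying graph. If no node $k$ has $X_{ik}X_{jk}\neq0$, replace $X_{ij}$ by $X_{ji}$. Otherwise choose such a node $k$ and replace $X_{ij}$ by

- $X_{ji}$ with probability $p_1$ (symmetry);
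- $X_{ik}X_{kj}$ with probability $p_2$ (influence);
- $X_{ik}X_{jk}$ with probability $p_3$ (homophily).

The laws of $(i,j)$ and $k$ are not specified in [3], and we take both to be uniform. Write $p_*=\min\{p_1,p_2,p_3\}$, and let $T$ be the first time $t$ at which $X(t)$ is balanced. A bilateral matrix stays bilateral and keeps its underlying graph.

**Definition 2.3 (Codegrees and triad components).** The *codegree* $d_e$ of an edge $e$ is the number of triads containing it. Two edges are *adjacent* if they lie in a common triad. The connected classes of edges under this relation are the *triad components*. For the underlying graph of $X(0)$, let $m\ge 1$ be the number of edges and $m_*$ the number of edges in a largest triad component.

**Definition 2.4 (Spectral gap).** Let $H$ be a union of triad components with positive codegrees, and let $N=\sum_{e\in H}d_e$. For $g:H\to\mathbb R$, put
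$$\bar g=\frac1N\sum_{e\in H}d_eg_e,\qquad \operatorname{Var}(g)=\sum_{e\in H}d_e(g_e-\bar g)^2 .$$
The *spectral gap* of $H$ is the largest $\gamma$ such that, for all $g$,
$$\gamma\operatorname{Var}(g)\le\frac12\sum_{\text{triads }\tau\subseteq H}\ \sum_{\{e,f\}\subset\tau}(g_e-g_f)^2 .$$

This is the spectral gap of the simple random walk on adjacent edges, so $\gamma\le2$.

Finally, $X(0)$ has *random signs* if each link independently equals $-1$ with a fixed probability $p_{\rm neg}\in(0,1)$, and equals $+1$ otherwise.

## 3 Convergence Time on General Appraisal Networks

### 3.1 An upper bound for all networks

Our first result needs no assumption on the topology. It is proved in Appendix A.

**Theorem 3.1 (Upper bound).** *For every initial appraisal matrix, the SIH dynamics satisfy*
$$\mathbb E T\le m^2\exp\big((18+3\log(1/p_*))\,m_*\big).$$

**Remark 3.2.** Every negative triad contains a negative edge, and making that edge positive is progress. If its codegree is large, however, this update can be far less likely than harmful updates of the other two edges. The proof shows that each such unlikely update makes later useful updates more likely, so that the logarithmic cost per edge is bounded on average.

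### 3.2 Lower bounds for networks with many triads

The lower bound depends on how much the common neighbors of each edge disagree about it.

**Definition 3.3 (Ambivalence).** Let $X$ be bilateral. For $e=\{i,j\}$, let $k_e^{\pm}$ be the number of common neighbors $k$ with $X_{ik}X_{jk}=\pm1$. The *ambivalence* of $X$ on $H$ is
$$A_H(X)=\sum_{e\in H}\min\{k_e^+,k_e^-\}.$$

The next theorem is proved in Appendix B.

**Theorem 3.4 (Lower bound).** *There are $c,C>0$, depending only on $p_1,p_2,p_3$, with the following property. Let $X(0)$ be bilateral. Let $H$ be a triad component with minimum codegree $D\ge1$, maximum codegree $M$, codegree sum $N$ and spectral gap $\gamma$. If $D\ge C\log^2(4/\gamma)$, then for all integers $t\ge0$,*
$$\mathbb P(T\le t)\le e^{-cA_H(X(0))/M}+3t\,e^{-cN/M}.$$

The gap enters only through its logarithm, so the connectivity of a triad component is enough once $D$ is polylogarithmic. This leads to our main theorem, proved in Appendix C.

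**Theorem 3.5 (Order of the convergence time).** *There is $C_*$, depending only on $p_1,p_2,p_3$, such that the following holds. Let $G$ be a graph on $n\ge3$ nodes. Suppose that, in a largest triad component $H$, every codegree is at least $C_*\log^2n$ and at most $K$ times the average codegree of $H$. Consider initial matrices with underlying graph $G$.*

*(i) For every $X(0)$, $\mathbb E T\le e^{Cm_*}$.*

*(ii) If $X(0)$ is obtained from any balanced matrix by reversing one link on an edge of maximum codegree in $H$, then $\mathbb E T\ge c\,e^{cm_*}$.*

*(iii) If $X(0)$ has random signs, then $\mathbb P(T\le e^{cm_*})\le5e^{-cm_*}$.*

*The constants $c,C>0$ depend only on $p_1,p_2,p_3,K$ and, in (iii), on $p_{\rm neg}$.*

**Remark 3.6.** Large complete graphs satisfy the hypotheses, so the exponent in Theorem 3.1 is optimal up to a constant factor. The hypotheses also allow sparse graphs of large diameter. For example, join each node of an $n$-cycle to its $r$ nearest neighbors on each side, where $1+C_*\log^2n\le r<n/3$. This graph has one triad component, with codegrees between $r-1$ and $2r-2$. Its worst-case expected convergence time is therefore $e^{\Theta(nr)}$.

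Statement (ii) has a sociological reading. Under the SIH mechanisms, balance in a closely knit group is fragile. One change of mind can, with probability bounded away from zero, keep the group out of balance for an exponentially long time.

## 4 Convergence Time on Erdős–Rényi Networks

The simulations in [3] use the random graph $G(n,p)$ with random signs. Its codegrees have mean close to $\lambda=np^2$. For this model the polylogarithmic condition can be replaced by a constant one, although some edges may then lie in no triad. The proof is in Appendix D.

**Theorem 4.1 (Transition at $p\asymp n^{-1/2}$).** *Let the underlying graph be $G(n,p)$, where $p=p(n)$ and $n\to\infty$.*

*(i) If $\lambda\le\frac12-\delta$ for a fixed $\delta>0$, then with probability $1-o(1)$ the graph is such that $\mathbb E T\le n^{C}$ for every initial matrix on it. Here $C$ depends only on $\delta$ and $p_*$.*

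*(ii) There are $\lambda_0,c,C>0$, depending only on $p_1,p_2,p_3,p_{\rm neg}$, such that for $\lambda\ge\lambda_0$ and random signs,*
$$\mathbb P\big(e^{cn^2p}\le T\le e^{Cn^2p}\big)\ge1-e^{-\lambda/24}-o(1).$$
*This probability is over the graph, the signs and the updates.*

## 5 Conclusion

The expected time for the SIH dynamics to reach balance is at most $m^2e^{O(m_*)}$. The exponent has the right order when the largest triad component has polylogarithmically large codegrees, none far above their average. On random networks, a large constant number of common neighbors per edge already makes convergence exponentially slow, with probability close to one.

Our bounds do not match for very unequal codegrees. We also do not determine whether the transition in Theorem 4.1 occurs at a single value of $\lambda$. The convergence time of the second model of [3], in which opinions co-evolve with appraisals, is not treated here.

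## Appendix

The following notation is used for bilateral $X$. An edge is *positive* or *negative* if both of its links have that sign, and *mixed* otherwise. A triad is *settled* if it has no mixed edge and an even number of negative edges. Let $u_e$ be the number of unsettled triads containing $e$, and put $\kappa_e=u_e/d_e$ when $d_e\geq 1$.

For a link $a$, let $X^a$ be $X$ with the sign of $a$ reversed. Let $r_a$ be the probability of this reversal given that $a$ is chosen. The expected one-step change of a function $f$ is $\mathcal Lf/(2m)$, where
$$\mathcal Lf(X)=\sum_ar_a\big(f(X^a)-f(X)\big).$$
If $e$ is mixed, then $\kappa_e=1$. Otherwise a link of $e$ can be reversed only through an unsettled triad. In both cases,
$$r_a\le\kappa_e\quad\text{for each link $a$ of $e$.}\tag{1}$$
The number $r_a$ depends only on the signs in the triad component containing $a$.

### A Proof of Theorem 3.1

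**Lemma A.1 (Direct runs to balance).** *Let $X(0)$ be bilateral, and let $H$ be a triad component with $m_H$ edges and positive codegrees. Put $K_0=15+2\log(1/p_*)$. With probability at least $e^{-K_0m_H}$, the component becomes balanced within $2m_H$ sign reversals in $H$.*

*Proof.* All sums are restricted to $H$. Call an edge *active* if it is not positive and $u_e\ge1$. Every unsettled triad contains an active edge.

*Step 1: rates.* For active $e$, let $\rho_e$ be the sum of $r_a$ over the negative links of $e$, and let $L_e=\log(d_e/u_e)$. We claim that
$$\rho_e\ge p_*u_e/d_e=p_*\exp(-L_e).\tag{2}$$
For mixed $e$ this follows from the symmetry mechanism. Suppose $e=\{i,j\}$ is negative and forms a triad with $k$. If the three products $X_{ik}X_{kj}$, $X_{jk}X_{ki}$ and $X_{ik}X_{jk}$ all equal $-1$, then the other two edges are unmixed and have opposite signs, so the triad is settled. Thus each unsettled triad offers an update that makes a link of $e$ positive, and (2) follows.

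Put $\omega_e=\sum_{\tau\ni e}\sum_{f\in\tau}1/d_f$, so that $\sum_e\omega_e=3m_H$. By (1),
$$R:=\sum_ar_a\le2\sum_{\tau\text{ unsettled}}\sum_{f\in\tau}\frac1{d_f}\le2\sum_{e\text{ active}}\omega_e.\tag{3}$$

*Step 2: a potential.* Let $n_e$ be the number of negative links of $e$. Let $z_e$ count the triads on $e$ whose other two edges together carry at least three positive links. If $e$ is not positive, these triads are unsettled, so $z_e\le u_e$. With $c_e=2\omega_e+\log(1/p_*)$, define
$$\Phi(X)=\sum_e\Big(c_en_e+\mathbf 1_{\{z_e=0\}}+\frac1{d_e}\sum_{k=z_e}^{d_e-1}\log\frac{d_e}{\max\{k,1\}}\Big).$$
The last term is at most $2$, because $\log(d^d/d!)\le d$. Hence $0\le\Phi\le K_0m_H$. No term of $\Phi$ increases when a negative link becomes positive.

Call two negative edges *partners* if they form a triad with a positive edge. An active edge $e$ has exactly $d_e-u_e$ partners. Let $P_e$ of them be active and $Q_e$ inactive.

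Making a negative link of $e$ positive raises $z_f$ by one for every partner $f$. An inactive partner has $z_f=0$, and an active partner has $\max\{z_f,1\}\le u_f$. So $\Phi$ decreases by at least
$$\Delta_e:=c_e+Q_e+\sum_{f\text{ active partner of }e}L_f/d_f .$$
Since $d_e=u_e+P_e+Q_e$ and $u_eL_e\le d_e$, we have $L_e\le1+Q_e+P_eL_e/d_e$. Partnership is symmetric, so
$$\sum_{e\text{ active}}\Delta_e=\sum_{e\text{ active}}\Big(c_e+Q_e+\frac{P_eL_e}{d_e}\Big)\ge\sum_{e\text{ active}}(c_e+L_e-1).$$
Using $y\ge1+\log y$ together with (2) and (3), we obtain
$$\sum_{e\text{ active}}\rho_e\exp(\Delta_e)\ge\sum_{e\text{ active}}(1+\log p_*-L_e+\Delta_e)\ge2\sum_{e\text{ active}}\omega_e\ge R.\tag{4}$$

*Step 3: induction.* Let $q(X)$ be the probability, starting from $X$, that $H$ becomes balanced through negative-to-positive reversals only. There are at most $2m_H$ such reversals. We prove $q\ge\exp(-\Phi)$ by induction on the number of negative links.

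If $H$ is balanced, in particular if it has no negative link, then $q=1$. Otherwise the next reversal in $H$ occurs at $a$ with probability $r_a/R$. The induction hypothesis and (4) give
$$q(X)\ge\sum_{e\text{ active}}\frac{\rho_e}{R}\exp\big(-\Phi(X)+\Delta_e\big)\ge\exp(-\Phi(X)).\qquad\square$$

*Proof of Theorem 3.1.* First let $X(0)$ be bilateral. Applying Lemma A.1 repeatedly shows that the expected number of reversals in $H$ is at most $2m_He^{K_0m_H}$. While $H$ is unbalanced, (2) gives $R\ge p_*/m_H$, so the expected wait for its next reversal is at most $2mm_H/p_*$. Thus $H$ becomes balanced in expected time at most $4mm_H^2e^{K_0m_H}/p_*$, and then stays balanced. This bound also holds for an edge in no triad, which becomes symmetric the first time it is chosen. Summing over the components gives
$$\mathbb E T\le 4m^2m_*e^{K_0m_*}/p_* .$$

In general, edges can disappear but cannot appear, so the number of edges and the largest component size never increase. While $X(t)$ is not bilateral, some link has $X_{ij}\ne0=X_{ji}$. A symmetry update of this link deletes its edge, and has probability at least $p_*/(2m)$. There are at most $m$ deletions, so $X(t)$ becomes bilateral in expected time at most $2m^2/p_*$. Altogether,
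$$\mathbb E T\le 6m^2m_*e^{K_0m_*}/p_*\le m^2e^{(18+3\log(1/p_*))m_*}.\qquad\square$$

### B Proof of Theorem 3.4

We construct a function $F$ that is maximal at balance and tends to decrease when it is large. For use in Appendix D, the lemmas allow $H$ to be any non-empty union of triad components with positive codegrees. Sums are restricted to $H$, and $U=\sum_eu_e\le N$.

For a parameter $b\ge1$ and $y,z\in[-1,1]$, define
$$\varphi(z)=\int_0^z\min\{1,e^{b(|s|-1/2)}\}\,ds,\qquad\psi=\varphi^2,$$
$$B(y,z)=\psi(y)-\psi(z)-\psi'(z)(y-z).$$
The function $\varphi$ is odd, is convex on $[0,1]$, and satisfies $\frac12\le\varphi(1)\le1$. Moreover, $\log\varphi'$ is $b$-Lipschitz, and direct integration gives
$$0<\varphi'\le\min\{1,\ b|\varphi|+e^{-b/2}\}.\tag{5}$$

**Lemma B.1 (Properties of $\psi$).** *Let $y,z\in[-1,1]$ and $\delta=|y-z|$.*

*(i) $B(y,z)\ge\frac12(\varphi(y)-\varphi(z))^2$.*

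*(ii) $|\psi(y)-\psi(z)|\le2\delta$ and $B(y,z)\le4\delta$.*

*(iii) If $\delta\le1/(2b)$, then*
$$|\psi(y)-\psi(z)|\le\delta\big(3|\varphi(z)|+e^{-b/2}\big),\qquad B(y,z)\le12\delta^2\big(b^2\varphi(z)^2+e^{-b}\big).$$

*Proof.* We use the identity
$$B(y,z)=(\varphi(y)-\varphi(z))^2+2\varphi(z)\big[\varphi(y)-\varphi(z)-\varphi'(z)(y-z)\big].\tag{6}$$

For (i), we may assume $z\ge0$, since $B(-y,-z)=B(y,z)$. If $y\ge0$, the bracket in (6) is non-negative by convexity. If $y=-s<0$, put $\mu=\varphi(\min\{s,z\})$. Convexity gives $s\varphi'(z)\ge\mu$, and therefore
$$B(y,z)=B(s,z)+4s\varphi(z)\varphi'(z)\ge(\varphi(s)-\varphi(z))^2+4\mu^2\ge\tfrac12(\varphi(s)+\varphi(z))^2 .$$

Statement (ii) follows from $|\psi'|\le2$.

For (iii), between $y$ and $z$ we have $\varphi'\le2\varphi'(z)$ and, almost everywhere, $|\varphi''|\le2b\varphi'(z)$. By (5), $|\varphi(y)-\varphi(z)|\le\delta$ and
$$|\varphi(y)+\varphi(z)|\le2|\varphi(z)|+2\delta\varphi'(z)\le3|\varphi(z)|+e^{-b/2}.$$
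This proves the first bound. The second follows from (5) and (6), which give
$$B(y,z)\le4\delta^2\varphi'(z)^2+2b\delta^2|\varphi(z)|\varphi'(z)\le6\delta^2\big(b|\varphi(z)|+e^{-b/2}\big)^2.\qquad\square$$

Write $X^+_{ik}=X_{ik}$ and $X^-_{ik}=X_{ki}$. For an edge $\{i,j\}$ and $\alpha,\beta\in\{+,-\}$, define
$$h_{ij}^{\alpha\beta}=\frac1{d_{ij}}\sum_kX_{ik}^\alpha X_{jk}^\beta=h_{ji}^{\beta\alpha},\qquad v_{ij}^{\alpha\beta}=\varphi(h_{ij}^{\alpha\beta}),$$
where $k$ runs over the common neighbors of $i$ and $j$. Define the positive weights
$$w_{+-}=w_{-+}=w=\frac{p_1+p_2}{2(1+p_1)},\qquad w_{++}=p_1w+p_3,\qquad w_{--}=p_1w .$$
They sum to one and satisfy $2w=p_1(w_{++}+w_{--})+p_2$. Set
$$F(X)=\sum_{\{i,j\}}d_{ij}\sum_{\alpha,\beta}w_{\alpha\beta}\,\psi(h_{ij}^{\alpha\beta}),\qquad F_{\max}=N\psi(1)\in[N/4,N].$$
Then
$$\tfrac12w_{++}A_H(X)\le F_{\max}-F(X)\le4U.\tag{7}$$
For the first inequality, convexity of $\varphi$ gives $\psi(1)-\psi(z)\ge\psi(1)(1-|z|)$, and $d_e(1-|h_e^{++}|)=2\min\{k_e^+,k_e^-\}$. For the second, all settled triads on $e$ contribute the same sign to $h_e^{\alpha\beta}$. Hence $1-|h_e^{\alpha\beta}|\le2\kappa_e$, and Lemma B.1(ii) applies. In particular, $F=F_{\max}$ at every balanced state.

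For a triad $\tau$, sum over the six orderings $(i,j,k)$ of its nodes to define
$$\mathcal E_\tau=\sum_{(i,j,k)}\sum_{\alpha,\beta}\Big[\big(v_{ij}^{-\alpha,\beta}-v_{ij}^{\alpha\beta}\big)^2+\big(X_{jk}^\beta v_{ik}^{++}-v_{ij}^{\alpha\beta}\big)^2\Big],\qquad\mathcal E=\sum_\tau\mathcal E_\tau .$$
Let $J_a=F(X^a)-F(X)$, and denote its linear part by
$$\Lambda_a=\sum_{\{i,j\}}d_{ij}\sum_{\alpha,\beta}w_{\alpha\beta}\,\psi'\big(h_{ij}^{\alpha\beta}(X)\big)\big(h_{ij}^{\alpha\beta}(X^a)-h_{ij}^{\alpha\beta}(X)\big).$$

**Lemma B.2 (Dissipation).** *With $c_1=\frac14p_*\min_{\alpha,\beta}w_{\alpha\beta}$, we have $\sum_ar_a\Lambda_a\le-2c_1\mathcal E$.*

*Proof.* By Definition 2.2, for both values of $\alpha$,
$$\mathcal LX_{ik}^\alpha=p_1X_{ik}^{-\alpha}+p_2h_{ik}^{\alpha,-\alpha}+p_3h_{ik}^{++}-X_{ik}^\alpha .$$
Only one link changes at a time, so
$$\mathcal L(X_{ik}^\alpha X_{jk}^\beta)=X_{jk}^\beta\,\mathcal LX_{ik}^\alpha+X_{ik}^\alpha\,\mathcal LX_{jk}^\beta .$$
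Exchanging $(i,\alpha)$ with $(j,\beta)$ exchanges these two terms. Summing over all ordered triads, we get
$$\sum_ar_a\Lambda_a=\sum_{(i,j,k)}\sum_{\alpha,\beta}w_{\alpha\beta}\sum_{s=1}^3p_s\,\psi'(z)(y_s-z),$$
where
$$z=h_{ij}^{\alpha\beta},\qquad y_1=h_{ij}^{-\alpha,\beta},\qquad y_2=X_{jk}^\beta h_{ik}^{\alpha,-\alpha},\qquad y_3=X_{jk}^\beta h_{ik}^{++}.$$
Here the products $X_{ik}^{\pm\alpha}X_{jk}^\beta$ have been replaced by their averages over $k$.

Substitute $\psi'(z)(y_s-z)=\psi(y_s)-\psi(z)-B(y_s,z)$. Put $S_{\alpha\beta}=\sum_{(i,j)}d_{ij}\psi(h_{ij}^{\alpha\beta})$, summed over links, so that $S_{+-}=S_{-+}$. Since $\psi$ is even, the terms $\psi(y_s)-\psi(z)$ add up to
$$\sum_{\alpha,\beta}w_{\alpha\beta}\big(p_1S_{-\alpha,\beta}+p_2S_{+-}+p_3S_{++}-S_{\alpha\beta}\big).$$
The coefficients of $S_{++}$, $S_{--}$ and $S_{+-}$ are, respectively,
$$p_1w+p_3-w_{++},\qquad p_1w-w_{--},\qquad p_1(w_{++}+w_{--})+p_2-2w .$$
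All three vanish, so only the terms $-B(y_s,z)$ remain. Apply Lemma B.1(i), discard the terms with $s=2$, and use that $\varphi$ is odd. $\square$

Put $g_e=\max_{\alpha,\beta}|v_e^{\alpha\beta}|\in[0,1]$ and $g_\tau=\max_{e\in\tau}g_e$.

**Lemma B.3 (Unsettled triads force dissipation).**

*(i) $|g_e-g_f|\le4\sqrt{\mathcal E_\tau}$ for all $e,f\in\tau$.*

*(ii) $\sum_e\kappa_e\sum_{\tau\ni e}g_\tau^2\le312\,\mathcal E$.*

*(iii) If $F\ge F_{\max}/2$, then $U\le64\big(216\,\mathcal E+2\operatorname{Var}(g)\big)$.*

*Proof.* Fix $\tau$, and write $\xi=\sqrt{\mathcal E_\tau}$ and $v_e=v_e^{++}$. For $e\in\tau$, changing one superscript changes $v_e^{\alpha\beta}$ by at most $\xi$. Thus $|v_e|\le g_e\le|v_e|+2\xi$. The second group of terms in $\mathcal E_\tau$, with $\alpha=+$, then gives
$$|X_av_f-v_e|\le2\xi\tag{8}$$
for distinct $e,f\in\tau$ and for either link $a$ of the third edge. This proves (i).

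Suppose $\tau$ is unsettled. If it has a mixed edge, then (8) holds with both signs for the other two edges. These edges have $|v_e|\le2\xi$, and the mixed edge has $|v_e|\le4\xi$. If no edge is mixed, the three signs have product $-1$, and applying (8) around the triad gives $2|v_e|\le6\xi$. In either case $g_e\le6\xi$ for all $e\in\tau$. Consequently,
$$\sum_eu_eg_e^2\le108\,\mathcal E.\tag{9}$$

By (i), $g_\tau^2\le2g_e^2+32\mathcal E_\tau$ for $e\in\tau$. With (9) and $\kappa_e\le1$, this gives (ii).

Finally, $F\le\sum_ed_eg_e^2\le N\bar g$, so $F\ge F_{\max}/2$ implies $\bar g\ge1/8$. Statement (iii) now follows from (9) and
$$\bar g^2U\le2\sum_eu_eg_e^2+2\operatorname{Var}(g).\qquad\square$$

**Lemma B.4 (Exponential drift).** *There are $c_0\in(0,1/8]$ and $C_1>0$, depending only on $p_1,p_2,p_3$, with the following property. For any real numbers $M\ge D\ge1/c_0$, set*
$$b=\sqrt{c_0D},\qquad\theta=\frac{c_0}M,\qquad Z=\sum_{e:\,d_e<D}d_e+M\sum_{e:\,d_e>M}\exp(d_e/M).$$
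*Then $|J_a|\le8d_e$ for each link $a$ of each edge $e$, and*
$$\mathcal Le^{\theta F}\le\theta e^{\theta F}\big(-c_1\mathcal E+C_1e^{-b}U+C_1Z\big).$$

*Proof.* The assumptions give $b\ge1$ and $2/D\le1/(2b)$. Let $\chi_\tau=1$ if $\tau$ has an edge of codegree less than $D$, and $\chi_\tau=0$ otherwise. Then $\sum_\tau\chi_\tau\le Z$.

Reversing a link $a$ of $e$ changes $h_f^{\alpha\beta}$ only for edges $f$ adjacent to $e$, and by at most $2/d_f$. Each triad on $e$ contains two such edges. By Lemma B.1, their joint contribution to $|J_a|$ is at most $8$, and is at most $4(3g_\tau+e^{-b/2})$ if $\chi_\tau=0$. Hence $|J_a|\le8d_e$, and the Cauchy–Schwarz inequality gives
$$J_a^2\le288\,d_e\sum_{\tau\ni e}\big(g_\tau^2+e^{-b}+\chi_\tau\big).$$
The upper bounds on $B$ give, in the same way,
$$J_a-\Lambda_a\le\sum_{\tau\ni e}\Big(\frac{96}D\big(b^2g_\tau^2+e^{-b}\big)+16\chi_\tau\Big).$$

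If $d_e\le M$, then $|\theta J_a|\le1$, so $e^{\theta J_a}-1\le\theta J_a+\theta^2J_a^2$. If $d_e>M$, then $e^{\theta J_a}-1\le\theta J_a+\exp(d_e/M)$. In both cases,
$$\frac{e^{\theta J_a}-1}\theta\le\Lambda_a+384\sum_{\tau\ni e}\big(c_0g_\tau^2+e^{-b}+\chi_\tau\big)+\mathbf 1_{\{d_e>M\}}\frac M{c_0}\exp(d_e/M).$$
Multiply by $r_a$ and sum over $a$. By (1), Lemma B.2 and Lemma B.3(ii),
$$\frac{\mathcal Le^{\theta F}}{\theta e^{\theta F}}\le-2c_1\mathcal E+768\big(312c_0\mathcal E+e^{-b}U+3Z\big)+\frac{2Z}{c_0}.$$
It remains to choose $c_0\le1/8$ with $768\cdot312\,c_0\le c_1$. $\square$

*Proof of Theorem 3.4.* Since $\log(4/\gamma)\ge\log2$, a large $C$ ensures $D\ge1/c_0$. Lemma B.4 then applies with $Z=0$.

Lemma B.3(i) gives $\gamma\operatorname{Var}(g)\le24\mathcal E$. By Lemma B.3(iii), there is an absolute constant $C_2$ such that $U\le C_2\mathcal E/\gamma$ whenever $F\ge F_{\max}/2$. For $C$ large enough,
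$$e^{-b}\le(\gamma/4)^{\sqrt{c_0C}}\le\frac{c_1\gamma}{C_1C_2}.$$
Therefore $\mathcal Le^{\theta F}\le0$ on $\{F\ge F_{\max}/2\}$.

From any other state, the next value of $e^{\theta F}$ is at most $e^{1+\theta F_{\max}/2}$, because $|\theta J_a|\le1$. Summing over the steps,
$$\mathbb E\,e^{\theta F(X(t))}\le e^{\theta F(X(0))}+3t\,e^{\theta F_{\max}/2}.$$
On $\{T\le t\}$ we have $F(X(t))=F_{\max}$. Markov's inequality and (7) yield
$$\mathbb P(T\le t)\le e^{-\theta w_{++}A_H(X(0))/2}+3t\,e^{-\theta N/8}.\qquad\square$$

### C Proof of Theorem 3.5

**Lemma C.1 (Ambivalence of random signs).** *Let $H$ be a union of triad components with positive codegrees, maximum codegree $d_{\max}$ and $N\ge2|H|$. For random signs and $\nu=2p_{\rm neg}(1-p_{\rm neg})$,*
$$\mathbb P\big(A_H\le\nu N/8\big)\le\exp\big(-\nu^2N/(64d_{\max})\big).$$

*Proof.* For a fixed edge $\{i,j\}$, the products $X_{ik}X_{jk}$ are independent, and each equals $-1$ with probability $\nu\le1/2$. Thus
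$$\mathbb E\min\{k_e^+,k_e^-\}\ge\mathbb E[k_e^+k_e^-]/d_e=(d_e-1)\nu(1-\nu),$$
and $\mathbb EA_H\ge\nu N/4$. Reversing a link of $e$ changes $A_H$ by at most $d_e$. The squares of these bounds sum to at most $2d_{\max}N$, so the bounded differences inequality gives the claim. $\square$

*Proof of Theorem 3.5.* Take $C_*\ge2$. Then $m_*\ge\log n$, so $m^2\le e^{4m_*}$, and (i) follows from Theorem 3.1.

Any two edges of $H$ are joined by a chain of at most $m_*$ distinct adjacent pairs. By the Cauchy–Schwarz inequality, every $g:H\to\mathbb R$ satisfies
$$\operatorname{Var}(g)\le N\max_{e,f}(g_e-g_f)^2\le Nm_*\sum_\tau\sum_{\{e,f\}\subset\tau}(g_e-g_f)^2 .$$
Hence $\gamma\ge1/(2Nm_*)\ge n^{-5}$ and $\log(4/\gamma)\le7\log n$. For large $C_*$, Theorem 3.4 therefore applies. Denote its constant $c$ by $c'$, and note that $N/M\ge m_*/K$.

For (ii), in a balanced matrix all the products $X_{ik}X_{jk}$ associated with an edge $\{i,j\}$ agree. Reverse a link $(i,k)$ whose edge has codegree $M$. For each of the $M$ common neighbors $j$ of $i$ and $k$, the edge $\{i,j\}$ acquires exactly one dissenting product. So $A_H\ge M$. Put $\zeta=1-e^{-c'}$ and $t=\lfloor\zeta e^{c'N/M}/6\rfloor$. Theorem 3.4 gives $\mathbb P(T>t)\ge\zeta/2$, and hence
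$$\mathbb E T\ge\zeta^2e^{c'm_*/K}/12 .$$

For (iii), Lemma C.1 and Theorem 3.4 give
$$\mathbb P(T\le t)\le e^{-\nu^2m_*/(64K)}+e^{-c'\nu m_*/(8K)}+3t\,e^{-c'm_*/K}.$$
Take $t=\lfloor e^{cm_*}\rfloor$ with $c$ small enough. $\square$

### D Proof of Theorem 4.1

*Proof of (i).* We use a theorem of Bollobás and Riordan [14, Theorem 2, with $k=3$ and $\ell=2$]. It states that if $2np^2\le1-2\delta$, then with probability $1-o(1)$ every family of triangles of $G(n,p)$ connected through shared edges has $O_\delta(\log n)$ members. So $m_*=O_\delta(\log n)$, and Theorem 3.1 gives the claim. $\square$

For (ii), let $H$ be the set of all edges of positive codegree. Take $D=\lambda/2$ and $M=2\lambda$, and define $Z$ as in Lemma B.4. The spectral gap of $H$ may be zero, so we use an approximate form of the inequality in Definition 2.4.

**Lemma D.1 (Structure of the random graph).** *Fix $\varepsilon\in(0,1/10]$, and let $\lambda$ exceed a sufficiently large constant depending on $\varepsilon$. With probability at least $1-e^{-\lambda/24}-o(1)$, the following hold.*

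*(i) $0.45\,n^2p\le m\le0.55\,n^2p$, $\ n^3p^3/4\le N\le n^3p^3$, and $Z\le\varepsilon N$.*

*(ii) Every $g:H\to[0,1]$ satisfies $\operatorname{Var}(g)\le C_3(Q+\varepsilon N)$, where $Q=\sum_\tau\max_{e,f\in\tau}(g_e-g_f)^2$ and $C_3$ is an absolute constant.*

*Proof.* Call a graph on $s\ge2$ nodes, with adjacency matrix $(a_{jk})$, *uniform* if
$$\Big|\sum_{j\ne k}(a_{jk}-p)x_jy_k\Big|\le\varepsilon ps^2\quad\text{for all }x,y\in[0,1]^s .$$
By bilinearity it suffices to check $x,y\in\{0,1\}^s$. Bernstein's inequality shows that $G(s,p)$ fails to be uniform with probability at most $2\cdot4^se^{-\varepsilon^2ps^2/6}$. This is at most $e^{-s}$ when $ps\ge18/\varepsilon^2$. Expanding the squares shows that, in a uniform graph, each $x\in[0,1]^s$ with mean $\bar x$ satisfies
$$\sum_{\text{edges }\{j,k\}}(x_j-x_k)^2\ge ps\sum_j(x_j-\bar x)^2-2\varepsilon ps^2.\tag{10}$$

Let $\Gamma_i$ be the neighborhood of node $i$. Since $np\ge\sqrt n$, with probability $1-o(1)$ all $|\Gamma_i|$ lie in $[0.9np,1.1np]$. Given $\Gamma_i$, the graph induced on it is $G(|\Gamma_i|,p)$. By a union bound, with probability $1-o(1)$ the whole graph and all these induced graphs are uniform. The bounds on $m$ follow from the degrees. The bounds on $N$ follow because $N$ is the sum over $i$ of the number of edges inside $\Gamma_i$.

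The codegree $d$ of a given edge is binomial with parameters $n-2$ and $p^2$. For $n\ge20$ and $\lambda\ge5$, Chernoff bounds give
$$\mathbb P(d<D)\le e^{-\lambda/12},\qquad\mathbb E\big[e^{d/M}\mathbf 1_{\{d>M\}}\big]\le e^{-\lambda}\,\mathbb E\,e^{0.6d}\le e^{-\lambda/6}.$$
Hence $\mathbb EZ\le2n^3p^3e^{-\lambda/12}$. By Markov's inequality, $Z\le\varepsilon n^3p^3/4$ except with probability at most $8e^{-\lambda/12}/\varepsilon\le e^{-\lambda/24}$. This proves (i).

For (ii), extend $g$ by zero to the edges outside $H$. Let $\mu_i$ be the mean of $g$ over the edges at $i$, let $\mu$ be the mean of the $\mu_i$, and put
$$S=\sum_i\sum_{j\in\Gamma_i}(g_{ij}-\mu_i)^2 .$$
Apply (10) inside each $\Gamma_i$ with $x_j=g_{ij}$, and sum over $i$. This gives
$$0.9\,\lambda S\le3Q+3\varepsilon n^3p^3 .\tag{11}$$
Next, $\sum_{\text{edges }\{i,j\}}(\mu_i-\mu_j)^2\le2S$. So (10) for the whole graph gives
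$$np\sum_i(\mu_i-\mu)^2\le2S+2\varepsilon n^2p .$$
Consequently,
$$\sum_e(g_e-\mu)^2\le S+\sum_i|\Gamma_i|(\mu_i-\mu)^2\le4S+3\varepsilon n^2p .$$
The codegrees exceeding $2\lambda$ sum to at most $Z$. Thus
$$\operatorname{Var}(g)\le\sum_ed_e(g_e-\mu)^2\le8\lambda S+6\varepsilon n^3p^3+Z,$$
and (ii) follows from (11) and (i). $\square$

*Proof of Theorem 4.1(ii).* Put $\eta=w_{++}\nu/32\le1/4$, with $\nu$ as in Lemma C.1. We will choose $\varepsilon$ first and $\lambda_0$ second. Fix a graph satisfying the conclusions of Lemma D.1. Theorem 3.1 and Markov's inequality give $T\le e^{Cn^2p}$ with probability $1-o(1)$.

For the lower bound, note that for $\lambda\geq 8$ we have $N\ge2m$ and $N/d_{\max}\ge\sqrt n/4$. By Lemma C.1 and (7), with probability $1-o(1)$ the initial signs satisfy
$$F(X(0))\le(1-2\eta)F_{\max}.$$
Fix such signs.

Consider a state with $F_{\max}/2\le F\le(1-\eta)F_{\max}$. By (7), $U\ge\eta N/16$. For the function $g$ of Lemma B.3 we have $Q\le16\mathcal E$. Lemmas B.3(iii) and D.1(ii) therefore give $U\le C_4(\mathcal E+\varepsilon N)$, with $C_4$ absolute. It follows that
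$$-c_1\mathcal E+C_1e^{-b}U+C_1Z\le\Big(-\frac{c_1\eta}{16C_4}+(c_1+C_1)\varepsilon+C_1e^{-\sqrt{c_0\lambda/2}}\Big)N .$$
Choose $\varepsilon$ small, and then $\lambda_0$ large, so that the right side is negative and Lemmas B.4 and D.1 apply. Then $\mathcal Le^{\theta F}\le0$ at all these states.

At a state with $F<F_{\max}/2$, Lemma B.4 bounds the expected one-step increase of $e^{\theta F}$ by
$$C_1(\theta N/m)\,e^{\theta F_{\max}/2}\le C_1e^{\theta F_{\max}/2}.$$

Let $\sigma$ be the first time at which $F>(1-\eta)F_{\max}$. Then $\sigma\le T$, and
$$\mathbb E\,e^{\theta F(X(t\wedge\sigma))}\le e^{\theta(1-2\eta)F_{\max}}+C_1t\,e^{\theta F_{\max}/2}.$$
By Markov's inequality,
$$\mathbb P(T\le t)\le e^{-\eta\theta F_{\max}}+C_1t\,e^{-\theta F_{\max}/4}.$$
Finally, $\theta F_{\max}\ge c_0n^2p/32\to\infty$. Taking $t=\lfloor e^{cn^2p}\rfloor$ with $c=c_0/256$ makes both terms $o(1)$. $\square$
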